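# Throughput-Optimal Allgather on Eulerian Network Fabrics: A Short Proof by Node Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem behind ForestColl (Zhao et al.) concerns networks with integer bandwidths in which every node has equal ingress and egress bandwidth. It says that, when latency is ignored, the cut lower bound for allgather is attained by spanning trees whose switches only forward data, and that these trees can be found in polynomial time. The original proof relies on the Frank–Jackson splitting theorem, Edmonds' branching theorem, and an algorithm for packing branchings under capacities. This paper proves the same theorem, with the same number of trees, using none of them. Compute nodes are inserted into all trees one at a time, and each insertion is justified by one exchange of path prefixes. Existence needs only Menger's theorem. Once the bottleneck is known, the algorithm needs one minimum-cost flow per compute node.

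## 1 Introduction

In an allgather, every GPU must deliver its shard of data to every other GPU. The network between them may mix links of very different speeds, and its switches may be unable to copy data. Zhao et al. [1], building on [2], showed that the best throughput is nevertheless determined by a single cut, provided that each node has equal ingress and egress bandwidth. They also showed how to construct an optimal schedule in polynomial time.

Their proof has two stages. It first removes the switches, one pair of links at a time, and then grows trees, one edge at a time. A careless step in either stage can ruin a cut that is needed later. Each stage therefore requires a theorem saying that a safe step exists, and a separate computation of how large that step may be.

This paper rests on a different observation: *earlier routes can be **repaired** when a new compute node arrives, so they need not be chosen safely.* Send flow to the new node along paths that step onto existing routes as rarely as possible. Each path then disturbs only the route on which it starts, and that route can be redirected through the new node. The resulting proof has three properties.

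1. **Strength:** It has the hypotheses of [1] and gives the same number of equal-bandwidth trees, with explicit routes (Theorem 1).
2. **Simplicity:** One induction replaces both stages. It uses no tight cuts, submodularity or uncrossing (§5.3, §5.4).
3. **Constructiveness:** The induction is itself a deterministic algorithm, polynomial even when bandwidths are written in binary (Appendix A).

## 2 Background & Related Work

**Splitting and Packing:** The proof in [1, 2] removes switches with the splitting theorem of Frank [3] and Jackson [4]. It then applies Edmonds' theorem [5], for which Lovász [6] gave a short proof, in the algorithmic form of Bérczi and Frank [7]. Bang-Jensen, Frank and Jackson [8] had already used splitting to pack out-trees. Theorem 4 below follows from this classical work and is not a new statement.

**Splitting and Undoing:** The shortest earlier argument I know avoids Edmonds' theorem. It splits off nodes one by one, then undoes the splits while updating the trees. Post and Swamy [9] use this method to obtain a polynomial-time weighted version of the packing theorem in [8]. It still needs the splitting theorem, whose standard proof uncrosses tight cuts.

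**Borrowed Ideas:** The tree update in §5.4 is that known undoing step. A version of it appears as "relinking" in [10, §5.3], and redirecting edges through a new node is Mader's pinching operation [11]. Exchanging pieces of two path systems is familiar from Pym's linkage theorem [12], from Conforti, Hassin and Ravi [13], and from the extremal choice in Schrijver's proof of Mader's path theorem [14]. Recombining the trails of an Eulerian graph is a standard approach to the Lovász–Cherkassky theorem; see [15]. The search in §5.2 is Dinkelbach's method [16]. The contribution here is to use a prefix exchange, in the form of Lemma 3, to produce the pinching directly, with no splitting beforehand.

**Related Work:** Yang [17] treats unequal shards and gives a much faster randomized algorithm. As stated, that algorithm assumes polynomially bounded capacities and linearly many switches, and returns weighted trees without their routes. DualColl [18] approximates the optimal fractional packing. Fleischmann et al. [10] pack spanning out-trees in unit-capacity digraphs in almost-linear time. The aim of those algorithms is speed, while the aim here is an elementary proof.

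## 3 Overview of the Proof

**Node Insertion** maintains $K$ edge-disjoint trees on a growing set $R$ of nodes. Every node outside $R$, whether a switch or a GPU not yet inserted, only forwards data. The switches are never inserted, so they need no separate treatment.

**Technical Challenge:** The cut bound supplies at least $K$ edge-disjoint paths from $R$ to the next node $v$. These paths may run over any number of the routes that the trees already use. *How can they be chosen so that every damaged route can be repaired?*

**Overview:** Think of the existing routes as bus lines and of the new paths as passengers, and minimize the number of transfers. No passenger then boards a line that left its first stop empty, since the first one to do so could have ridden it from the start. So each passenger damages only the line on which it begins. Because nodes are balanced, the leftover edges lead from $v$ to the last stops of those lines. Each damaged connection $u\to t$ thus becomes $u\to v\to t$, and there are enough of these to bring $v$ into every tree.

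**Limitations:** The argument uses balance at compute nodes as well as switches, which is the standing assumption of [1]. It does not reprove Edmonds' theorem for arbitrary digraphs, or the all-pairs splitting theorem. No claim is made about latency or about optimal allreduce.

## 4 Throughput Optimality for Allgather

The model is that of [1]. The network is a digraph $G=(V,E)$ with positive integer bandwidths $b_e$. Its nodes are switches and a set $V_c$ of $N\ge2$ compute nodes, which can all reach one another. Each compute node starts with a shard of size $M/N$. Transfers are pipelined and latency is ignored, so the time of a schedule is the largest ratio of a link's traffic to its bandwidth.

Write $B^+(S)$ for the bandwidth leaving $S\subseteq V$. If some compute node lies outside $S$, every shard that starts in $S$ must leave it. Hence every schedule satisfies

$$
T_{\rm comm}\ \ge\ \frac{M}{Nx^*},
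\qquad\text{where}\qquad
x^*=\min_{S:\ \emptyset\ne S\cap V_c\ne V_c}\frac{B^+(S)}{|S\cap V_c|}.
\tag{$\star$}
$$

A node is *balanced* if its ingress and egress are equal, and a digraph is *Eulerian* if all its nodes are balanced. A link of integer capacity $c$ is regarded as $c$ parallel *edges*. A *trail* is a directed walk that repeats no edge. For a node set $R$:

- An **$R$-route** is a nonempty trail with both ends in $R$, possibly equal, and no inner node in $R$.
- An **$R$-tree** is a set of edge-disjoint $R$-routes that form a spanning out-tree on $R$ when each route is read as one logical edge from its first node to its last.

A $V_c$-tree therefore broadcasts from its root to all compute nodes, and no switch copies data.

## 5 Algorithm Design

The following is the main result of [1].

> **Theorem 1.** Let $G$ be an Eulerian network as in §4. Let $k$ be any positive integer for which all the numbers $c_e=kb_e/x^*$ are integers.
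>
> **(a)** With capacities $c_e$, the network contains $Nk$ edge-disjoint $V_c$-trees, $k$ rooted at each compute node. Given bandwidth $x^*/k$ each, they perform allgather in the optimal time $M/(Nx^*)$.
>
> **(b)** The value $x^*$, the least such $k$, and the corresponding trees and routes can be computed deterministically in time polynomial in the binary length of the input. Identical trees are listed once, with a multiplicity.

This section gives the construction. Appendix A bounds its running time, and Appendix B proves its correctness.

### 5.1 Algorithm Overview

First compute $x^*$ and $k$. Form a digraph $D$ from $G$ by giving each link $e$ capacity $c_e$, and adding a node $s$ with $k$ edges to and $k$ edges from every compute node. Then $D$ is Eulerian, and $(\star)$ yields $K=Nk$ edge-disjoint paths from $s$ to each compute node.

Start with $R=\{s\}$ and $K$ trees without edges. Insert the compute nodes into $R$ in any order, and finally delete $s$.

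### 5.2 Bottleneck Search

Start with the ratio $x=B^+(S)/|S\cap V_c|$ of any set in $(\star)$. Find a set $S\not\supseteq V_c$ that minimizes $B^+(S)-x|S\cap V_c|$. If the minimum is negative, replace $x$ by the ratio of this set and repeat.

**Proposition 2.** *The search returns $x^*$ after at most $N^2$ minimum-cut computations. If $x^*=q/p$ in lowest terms, the least $k$ allowed in Theorem 1 is $q/\gcd(q,\{b_e\}_{e\in E})$.*

This is the value of $k$ used in [1].

### 5.3 Rerouting Through a New Node

Fix a set $\mathcal P$ of edge-disjoint $R$-routes and a node $v\notin R$, and write $R+v$ for $R\cup\{v\}$. A **feeder** is an $(R+v)$-route from $R$ to $v$. It makes a **transfer** each time it steps onto an edge of some $P\in\mathcal P$ from an edge other than the preceding edge of $P$. Minimizing transfers gives the key lemma.

**Lemma 3.** *Let $D$ be Eulerian, and let $\mathcal P$ be a set of edge-disjoint $R$-routes that covers every edge with tail in $R$. Let $v\notin R$, and let $\ell$ be the largest number of edge-disjoint feeders. Then there are distinct routes $P_1,\dots,P_\ell\in\mathcal P$, with $P_j$ running from $u_j$ to $t_j$, and trails*

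$$Q_j:u_j\to v,\qquad Q'_j:v\to t_j,$$

*such that replacing each $P_j$ by $Q_j$ and $Q'_j$ turns $\mathcal P$ into a set of edge-disjoint $(R+v)$-routes.*

### 5.4 Spanning Tree Construction

Each tree needs exactly one route into $v$, even if several of its routes were replaced. So $K$ feeders suffice for $K$ trees.

> **Algorithm 1: Node Insertion**
>
> **Input:** An Eulerian digraph $D$, a family of $K$ edge-disjoint $R$-trees rooted at $s$, and a node $v\notin R$ reached by $K$ edge-disjoint paths from $s$.
>
> **Output:** $K$ edge-disjoint $(R+v)$-trees rooted at $s$.
>
> 1. **Cover.** Add spare routes to the routes of the trees, obtaining a set $\mathcal P$ of edge-disjoint $R$-routes that covers every edge with tail in $R$.
> 2. **Feed.** Take as many edge-disjoint feeders $Q_1,\dots,Q_\ell$ as possible and, subject to that, with the fewest transfers. Let $P_j:u_j\to t_j$ be the member of $\mathcal P$ with the same first edge as $Q_j$.
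> 3. **Return.** Find edge-disjoint $(R+v)$-routes $Q'_j:v\to t_j$ that use no edge of a feeder or of a route in $\mathcal P\setminus\{P_1,\dots,P_\ell\}$.
> 4. **Update.** In each tree that contains some $P_j$, choose one whose first node $u_j$ has least depth, and add that $Q_j$. Then replace every $P_i$ in the tree by $Q'_i$. Give each remaining tree one feeder not yet taken.

**Theorem 4.** *Let $D$ be Eulerian and $s\in R\subseteq V(D)$. Suppose that for each $v\in R\setminus\{s\}$ there are $K$ edge-disjoint paths from $s$ to $v$. Then $D$ contains $K$ edge-disjoint $R$-trees rooted at $s$, and repeated use of Algorithm 1 constructs them.*

### 5.5 Fixed $k$ and Other Collective Operations

The construction uses only three properties of the capacities $c$. They are integers, they are balanced, and at least $k|S\cap V_c|$ capacity leaves every $S\not\supseteq V_c$. It therefore also applies to the rounded capacities in the fixed-$k$ variant of [1] whenever these are balanced, as they are when every link has a reverse link of equal bandwidth.

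For reduce-scatter, apply Theorem 1 to the reverse of $G$ and then reverse the trees. The time is unchanged, because every set in an Eulerian network has equal entering and leaving bandwidth. Reduce-scatter followed by allgather performs allreduce, although not always optimally [18].

## 6 Evaluation

The table compares what each proof needs after $x^*$ is known, beyond elementary network flow.

| | Split and pack [1] | Split and undo, as in [9] | Node insertion |
|---|---|---|---|
| Structural theorems | Frank–Jackson; Edmonds | Frank–Jackson | None |
| Core arguments, with those theorems proved in the standard way | Two uncrossing arguments | One uncrossing argument; tree update | One prefix exchange; tree update |
| Safe step sizes to compute | For splits and for tree edges | For splits | None |
| Flow computations | For pairs of links at each switch, and for each attempted tree edge | For pairs of links at each removed node | One minimum-cost flow per compute node |

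This is a comparison of proofs. The auxiliary networks of Appendix A are larger than $G$, and no practical speedup is claimed.

## 7 Concluding Remarks

In an Eulerian network, any packing of trees on some of the compute nodes can be rerouted to include one more, provided enough edge-disjoint paths reach that node. The optimality theorem of ForestColl follows by induction. The cut bound enters only once, to supply those paths.

# Appendix

Three textbook facts are used [19]. The existence proof needs only the first.

- **Menger's theorem.** If at least $K$ edges leave every set that contains $s$ but not $v$, there are $K$ edge-disjoint paths from $s$ to $v$.
- **Flow algorithms.** Minimum cuts, and integral maximum flows of minimum cost, can be computed deterministically in polynomial time for integer capacities and nonnegative integer costs written in binary.
- **Flow decomposition.** Suppose nonnegative integer capacities on $m$ links are balanced outside a node set $X$. In polynomial time they can be written as a sum of at most $m$ pieces with positive integer multiplicities. Each piece is a cycle avoiding $X$ or an $X$-route with no repeated inner node. (This is the usual statement after each node of $X$ is split into a source and a sink.)

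## A Time Complexity Analysis

Capacities and $K$ may be exponentially large, so Algorithm 1 must handle equal objects together. Let $D$ have $n=|V|+1$ nodes and $m=|E|+2N$ links. Routes that follow the same links have the same *type* and are interchangeable. Trees with the same route types form a *batch*. Types and batches are stored with their multiplicities. Every stored type will come from a flow decomposition, so it has at most $n$ links.

**Cover.** The capacity not used by the trees is balanced outside $R$. Decomposing it gives the spare routes, in at most $m$ types.

**Feed.** Build a network $H$ on the nodes of $D$, starting from the capacity not used by $\mathcal P$. For each type $P$ in $\mathcal P$, of multiplicity $\mu_P$, add a *lane*: a copy of $P$ with capacity $\mu_P$, using private copies of its nodes outside $R+v$. Join each private copy to its original by an entry link and an exit link of unlimited capacity. Entry links cost 1 and all other links cost 0. Delete the links that enter $R$ or leave $v$.

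Edge-disjoint feeders give a flow from $R$ to $v$ in $H$. Its value is their number, and its cost is their number of transfers.

Conversely, take an integral flow, discard its cycles, and view the rest as unit paths. Their maximal stretches in lane $P$ are intervals that cover each link at most $\mu_P$ times. Taken in order of starting point, these intervals can be assigned greedily to the $\mu_P$ routes of type $P$ without sharing an edge. This gives edge-disjoint feeders that transfer only where the flow uses an entry link.

Thus an integral maximum flow of minimum cost, with its cycles discarded, represents a valid choice in Step 2. The assignment of intervals need not be carried out. The flow $y_P$ on the first link of lane $P$ is the number of replaced routes of that type, with $y_P=0$ if that link was deleted.

Project the flow to $D$ and decompose it with $X=R+v$. This gives at most $m$ types of feeders. They use the same edges out of $R$ as before and no additional capacity, so Steps 3 and 4 apply to them unchanged.

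**Return.** The capacity available in Step 3 is balanced outside $R+v$, has no edge with tail in $R$, and contains the last edge of each $P_j$ (see the proof of Lemma 3). Decomposing it with $X=R+v$ therefore gives the $Q'_j$, in at most $m$ types.

Spare routes are discarded after each insertion. So the trees gain at most $2m$ types per insertion, $\mathcal P$ always has $O(Nm)$ types, and $H$ has $O(Nmn)$ links.

**Update.** Consider the operation of making the same change to a prescribed number of eligible trees. By taking whole batches until the last one, it splits at most one batch. Since only the ends of the new routes matter, Step 4 consists of the following operations.

1. For each old type $P$, mark it as replaced in $y_P$ trees that use it, or in all of them if there are fewer. Any other replaced copies are spare.
2. For each new type, hand its copies to the trees whose marked routes call for a route with those ends.
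3. For each feeder type, hand its remaining copies to trees that still lack a feeder.

There are $O(Nm)$ operations per insertion, and hence $O(N^2m)$ batches in total. Every multiplicity is at most the total capacity of $D$. The $N$ insertions therefore take $N$ minimum-cost flow computations and polynomial additional work.

## B Proofs

### Proof of Proposition 2

Add a source with a link of capacity $x$ to each compute node. The cut formed by the source and $S$ has capacity $B^+(S)-x|S\cap V_c|+Nx$. So each round takes $N$ minimum cuts, one for each choice of a compute node outside $S$. A set of negative value contains a compute node and has ratio below $x$. If there is no such set, then $x=x^*$.

Let $S_0,S_1,\dots$ be the successive sets, with ratios $x_0>x_1>\cdots$, and put $n_i=|S_i\cap V_c|$. For $i\ge1$, if $S_{i+1}$ exists, the choice of $S_i$ gives

$$
(x_i-x_{i-1})\,n_i\ \le\ (x_{i+1}-x_{i-1})\,n_{i+1}\ <\ (x_i-x_{i-1})\,n_{i+1}.
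$$

Hence $n_{i+1}<n_i$, and there are at most $N$ rounds.

Finally, all the numbers $kpb_e/q$ are integers exactly when $q$ divides $k\gcd(\{b_e\}_{e\in E})$. This gives the stated least $k$. ∎

### Proof of Lemma 3

Choose $\ell$ edge-disjoint feeders $Q_1,\dots,Q_\ell$ with the fewest transfers in total. The first edge of $Q_j$ has its tail in $R$, so it is the first edge of some $P_j\in\mathcal P$. These routes are distinct. Call the other members of $\mathcal P$ *kept*.

*A kept route $P$ avoids $v$ and shares no edge with any $Q_j$.* Suppose otherwise, and follow $P$ until it first reaches $v$ or is about to use an edge $e$ of some $Q_j$. The part traversed so far shares no edge with the chosen feeders.

- If it reaches $v$, it is one more feeder. This contradicts the maximality of $\ell$.
- Otherwise, $e$ is not the first edge of $P$, because $P$ is kept. So $Q_j$ makes a transfer onto $e$. Replace the part of $Q_j$ before $e$ by the part of $P$ before $e$. The feeders remain edge-disjoint, this transfer disappears, and none is created. This contradicts their choice.

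Now delete from $D$ the edges of the kept routes and of the $Q_j$. Every node outside $R+v$ is still balanced, and no edge with tail in $R$ remains. The last edge of each $P_j$ does remain, since no feeder has an edge with head in $R$.

For each $j$ in turn, walk backward from the last edge of $P_j$, deleting edges as they are used, and stop on reaching $v$. The walk cannot arrive in $R$, and it cannot get stuck at a balanced node. So it reaches $v$ and yields an $(R+v)$-route $Q'_j$ from $v$ to $t_j$. Deleting this route preserves balance outside $R+v$ and removes no other edge with head in $R$, so the next walk can proceed. ∎

### Proof of Theorem 4

For $R=\{s\}$, take $K$ trees without edges. It remains to show that Algorithm 1 passes from $R$ to $R+v$.

In Step 1, the uncovered edges are balanced at every node outside $R$. So a walk that starts on an uncovered edge with tail in $R$ can be continued along fresh uncovered edges until it first returns to $R$. Add this route to $\mathcal P$ and repeat.

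Lemma 3 and its proof justify Steps 2 and 3. Moreover $\ell\ge K$, because the part of an $s$–$v$ path from its last node in $R$ onward is a feeder.

In Step 4, consider a tree that contains a replaced route, and let $P_j$ be the one chosen. Since $u_j$ has least depth, the tree path from $s$ to $u_j$ contains no replaced route. So $v$ is reachable from $s$ through $Q_j$. Every node of $R\setminus\{s\}$ either keeps its parent or gets $v$ as its parent, so its chain of parents leads to $s$ or to $v$. The result is an $(R+v)$-tree rooted at $s$.

Different trees contain different routes $P_i$, so they take different routes $Q'_i$ and different feeders. Each takes just one feeder, and $\ell\ge K$. Hence a feeder is left for every remaining tree, and it attaches $v$ to that tree as a leaf. All routes used are edge-disjoint by Lemma 3. ∎

### Proof of Theorem 1

Let $D$ be the Eulerian digraph of §5.1. For $S\subseteq V$ with $S\not\supseteq V_c$, the number of edges leaving $S+s$ is

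$$
\frac{k}{x^*}B^+(S)+k|V_c\setminus S|\ \ge\ k|S\cap V_c|+k|V_c\setminus S|\ =\ Nk.
$$

By Menger's theorem and Theorem 4, $D$ contains $Nk$ edge-disjoint $(V_c+s)$-trees rooted at $s$.

Exactly $Nk$ edges leave $s$, and each tree needs one, so each tree uses exactly one. That edge ends at a compute node and is therefore a whole route. Deleting $s$ leaves $k$ edge-disjoint $V_c$-trees rooted at each compute node, with all routes in $G$ and no edge shared between trees.

Let each tree broadcast a $1/k$ fraction of its root's shard. Link $e$ then carries at most

$$c_e\cdot\frac{M}{Nk}=b_e\cdot\frac{M}{Nx^*}$$

data. So the schedule attains the lower bound $(\star)$, which proves (a).

Proposition 2 computes $x^*$ and the least $k$. Both have polynomial binary length, and so do the $c_e$. Appendix A then constructs the trees and routes in polynomial time, which proves (b). ∎
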